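# Approximate Joint Matrix Triangularization without Diagonalizability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately a joint triangularizer of real $d\times d$ matrices can be recovered from noisy copies of them. Colombo and Vlassis proved that the error is linear in the noise level $\eta$ when the ground-truth matrices are jointly diagonalizable with distinct joint eigenvalues. We remove both assumptions. Given a sufficiently small upper bound on $\eta$, a regularized form of their estimator has error $O(\eta)$ for every jointly triangularizable ground truth, commuting or not. A direct algorithm achieves the same rate. We then determine what is possible when no bound on $\eta$ is supplied. For commuting matrices, the unregularized estimator has linear error exactly when the ground truth is diagonalizable, and in that case we give an explicit bound valid at all noise levels. In general its error is $O(\eta^\theta)$, and the best exponent valid in dimension $d$ satisfies $9^{-d^2}\le\theta\le2^{-cd^2/\log d}$ for large $d$. The upper bound on $\theta$ comes from two commuting matrices and applies to every estimator that uses only the noisy input. We close with an application to tensors whose components collide.

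## 1 Introduction

Many spectral methods estimate the joint eigenvalues of several matrices by bringing noisy copies of them close to a common triangular form. The observations are
$$\hat M_n=M_n+\sigma W_n,\qquad n=1,\dots,N,\qquad \eta=\sigma\Big(\sum_n\|W_n\|^2\Big)^{1/2},$$
where the $M_n$ are real $d\times d$ ground-truth matrices and the $W_n$ are arbitrary. Our only standing assumption is that the set of *exact joint triangularizers*
$$\mathcal U_\circ=\{U_\circ\in\mathbb O(d):\ \mathrm{low}(U_\circ^TM_nU_\circ)=0\text{ for all }n\}$$
is nonempty. Here $\mathrm{low}$ keeps the entries strictly below the diagonal. The usual estimator solves
$$\min_{U\in\mathbb O(d)}\ \mathcal L(U),\qquad \mathcal L(U)=\sum_n\|\mathrm{low}(U^T\hat M_nU)\|^2,\tag{1}$$
and its error is the geodesic distance
$$\alpha(U)=\min\{\|X\|:\ U=U_\circ e^X,\ X=-X^T,\ U_\circ\in\mathcal U_\circ\}.$$

Colombo and Vlassis (2016a, Theorem 1) bound $\alpha$ to first order under two further assumptions. They require that $M_n=V\Lambda_nV^{-1}$ with $\Lambda_n$ diagonal, and that the $d$ joint eigenvalues be distinct. The explicit form of their bound (their Lemma 2) is
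$$\alpha\le\frac{2\sqrt{d(d-1)}\,\kappa(V)^4}{\gamma}\Big(\sum_n\|M_n\|^2\Big)^{1/2}\eta+O((\alpha+\sigma)^2),\tag{2}$$
where $\gamma$ is the smallest squared distance between joint eigenvalues. Neither assumption is needed to pose (1). Together they exclude repeated eigenvalues, Jordan blocks and all noncommuting families.

### 1.1 Contributions

**A linear bound for every ground truth.** Theorem 1 gives $\alpha\le\eta/s+O(\eta^2)$ for all jointly triangularizable matrices, where $s$ is the smallest singular value of an explicit operator that we prove is injective. The estimator minimizes a refinement of (1), selected by a threshold $\varepsilon\ge\eta$. In the model of Colombo and Vlassis it coincides with their estimator, and the constant $1/s$ is sharp. Theorem 4 obtains a bound of the same form without nonconvex optimization.

**The rate without a threshold.** Theorem 2 shows that, for commuting matrices, the minimizers of (1) have linear error if and only if the ground truth is diagonalizable. In that case (2) can be replaced by $\alpha\le4\pi\kappa(V)^2\eta/\sqrt\gamma$, with no remainder and with repeated eigenvalues allowed. Theorem 3 treats arbitrary ground truth and shows that the worst-case Hölder exponent is $2^{-d^{2-o(1)}}$. This is far below the exponent $1/d$ that governs the eigenvalues of a Jordan block. No estimator can avoid this loss without information on the noise.

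### 1.2 Related work

The closest results are the *a priori* and *a posteriori* bounds of Colombo and Vlassis (2016a,b), which build on Cardoso (1994) and Konstantinov et al. (1994). Later perturbation analyses cover joint block diagonalization (Cai and Li, 2017), joint generalized eigenvalues (Evert and De Lathauwer, 2021), nearly commuting symmetric matrices (He and Kressner, 2022) and semisimple joint eigenvalues (He et al., 2024). For the stability of invariant subspaces and Schur forms of one matrix, see Gohberg et al. (1986) and Minenkova et al. (2021). Košir and Plestenjak (2002) study stable invariant subspaces of commuting matrices. We know of no earlier determination of the worst-case exponent for joint triangularizers.

The regularization idea is classical for one matrix. It rests on the staircase form (Kublanovskaya, 1966; Kågström and Ruhe, 1980) and on Kahan's (1972) observation that fixing a multiplicity structure restores stability. Zeng and Li (2021) select the most degenerate Jordan structure within a tolerance, prove that the resulting Jacobian has full rank, and apply Gauss–Newton iteration. Theorems 1 and 4 carry this approach over to possibly noncommuting families, where no Jordan form is available. Averaging clusters of joint eigenvalues goes back at least to Corless et al. (1997), and Malvetti (2023) triangularizes exact data by deflation.

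The positive half of Theorem 3 is a direct application of Kurdyka and Spodzieja (2014). The negative half is our main construction, and it borrows four ideas:

- repeated squaring as a source of large Łojasiewicz exponents (see Kollár, 1999);
- encoding equations by invariant subspaces (compare Reineke, 2013);
- reducing arbitrary matrices to a commuting pair (Gelfand and Ponomarev, 1969);
- the index pattern with which Strassen (1987) extracts quadratically many scalar products from one matrix product.

Encoding one squaring at a time fits only $O(d)$ of them into dimension $d$. The new step fits order $d^2/\log d$ consecutive squarings. The resulting need for noise information resembles Bakushinskii's (1984) theorem on ill-posed problems.

### 1.3 Conventions

We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the spectral norm, $\kappa$ for the spectral condition number, $I$ for the identity, and $[A,B]=AB-BA$. Operations on a tuple $M=(M_1,\dots,M_N)$ act on each member, and $\|M\|^2=\sum_n\|M_n\|^2$. For $\beta\in\mathbb R^N$ we put $M_\beta=\sum_n\beta_nM_n$. A subspace is *invariant* if every $M_n$ preserves it.

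The *joint eigenvalues* are the vectors $\lambda_i=([U_\circ^TM_nU_\circ]_{ii})_n\in\mathbb R^N$, where $U_\circ\in\mathcal U_\circ$. Up to order they do not depend on $U_\circ$, because $\det(zI-M_\beta)=\prod_i(z-\beta^T\lambda_i)$. A vector $\beta$ is *separating* if $\beta^T\lambda$ takes different values at different joint eigenvalues. Almost every $\beta$ is separating. Constants in $O(\cdot)$ may depend on the ground truth, but never on the noise.

## 2 Exact joint triangularizers

Without the two assumptions, $\mathcal U_\circ$ can be infinite and singular. We single out a part of it that is stable.

A *pattern* $\tau$ consists of positive block sizes $(b_1,\dots,b_\ell)$ with sum $d$, together with a partition of the blocks into *colours*. We attach three objects to it:

- $\mathcal P_\tau$ is the space of block upper triangular matrices whose diagonal blocks are multiples of the identity, with the same multiple on blocks of the same colour.
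- $\Pi_\tau$ is the orthogonal projector onto $\mathcal P_\tau^\perp$.
- $\mathcal X_\tau$ is the space of skew-symmetric matrices with zero diagonal blocks.

Define
$$\mathcal L_\tau(U)=\|\Pi_\tau(U^T\hat MU)\|^2,\qquad r_\tau(U)=\|\Pi_\tau(U^TMU)\|,\qquad \mathcal U_\tau=\{U\in\mathbb O(d):r_\tau(U)=0\}.$$
Then
$$\mathcal L\le\mathcal L_\tau,\qquad \mathcal U_\tau\subseteq\mathcal U_\circ,\qquad \big|\sqrt{\mathcal L_\tau}-r_\tau\big|\le\eta.\tag{3}$$
The *trivial* pattern has $d$ blocks and $d$ colours. For it $\Pi_\tau=\mathrm{low}$, and we write $r$ for $r_\tau$.

A pattern is *exact* if $\mathcal U_\tau\neq\emptyset$. One pattern is *better* than another if it has fewer colours, or if it has equally many colours and a lexicographically larger sequence of block sizes.

For $U_\circ\in\mathcal U_\tau$, let $F_k$ be the span of the columns in its first $k$ blocks, with $F_0=0$. Let $\lambda^{(k)}$ be the joint eigenvalue on block $k$. We call $U_\circ$ *saturated* if different colours carry different joint eigenvalues and
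$$F_k=\{v:\ (M_n-\lambda^{(k)}_nI)v\in F_{k-1}\text{ for all }n\},\qquad k=1,\dots,\ell.\tag{4}$$
Finally, put
$$\mathcal JX=\Pi_\tau\big([U_\circ^TMU_\circ,X]\big)\quad(X\in\mathcal X_\tau),\qquad s(U_\circ)=\min_{\|X\|=1}\|\mathcal JX\|,$$
with $s=\infty$ if $\mathcal X_\tau=0$.

**Lemma 1.** *(i) If $\tau$ is a best exact pattern, every $U_\circ\in\mathcal U_\tau$ is saturated. (ii) If $U_\circ$ is saturated, then $s(U_\circ)>0$.*

## 3 *A priori* perturbation analysis

Fix a threshold $\varepsilon\ge\eta$. Among the patterns with $\min_U\mathcal L_\tau(U)\le\varepsilon^2$, choose a best one. We call any minimizer of the corresponding $\mathcal L_\tau$ a *regularized joint triangularizer*.

Let $\rho$ be the least value of $\min_Ur_\tau(U)$ over the patterns that are not exact, with $\rho=\infty$ if there are none. There are finitely many patterns and $\mathbb O(d)$ is compact, so $\rho>0$.

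**Theorem 1.** *Let $M$ be any jointly triangularizable tuple. There are constants $C<\infty$ and $s_0>0$, depending only on $M$, such that the following holds whenever $\eta\le\varepsilon<\rho/2$. Every regularized joint triangularizer $U$, with pattern $\tau$, satisfies $\mathcal L(U)\le\eta^2$. It can be written as $U=U_\circ e^X$, where $X=-X^T$, $U_\circ\in\mathcal U_\tau$ is saturated, $s(U_\circ)\ge s_0$, and*
$$\big\|X+\sigma(\mathcal J^*\mathcal J)^{-1}\mathcal J^*\,\Pi_\tau(U_\circ^TWU_\circ)\big\|\le C\eta^2.\tag{5}$$
*In particular,*
$$\alpha(U)\le\|X\|\le\frac{\eta}{s(U_\circ)}+C\eta^2.\tag{6}$$

**Remarks on the theorem:** The bound involves $\eta$ and not $\varepsilon$, so the threshold may overestimate the noise by any factor as long as it stays below $\rho/2$.

If the $d$ joint eigenvalues are distinct, only the trivial pattern is exact, and the theorem describes the minimizers of (1). The normal matrix $\tilde T$ of Colombo and Vlassis then represents $2\mathcal J^*\mathcal J$, and (5) reduces to the expansion in their Theorem 2. The leading constant in their Theorem 1 is $\sqrt2\|M\|/s^2$. It exceeds that of (6) by the factor $\sqrt2\|M\|/s\ge1$.

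In that setting the constant $1/s$ cannot be lowered. Take $U=U_\circ e^{tX}$ with $\|X\|=1$ and $\|\mathcal JX\|=s$, and set
$$\hat M=M-U\,\mathrm{low}(U^TMU)\,U^T.\tag{7}$$
Then $\mathcal L(U)=0$ and $\eta=st+O(t^2)$. Since $\mathcal U_\circ$ is finite here, $\alpha(U)=t$ for small $t>0$.

## 4 Perturbation analysis without a noise threshold

We now return to (1). The upper bounds below hold for every $U\in\mathbb O(d)$ and every noise level. For a minimizer one may substitute $\sqrt{\mathcal L(U)}\le\eta$.

**Theorem 2.** *(i) Let $M_n=V\Lambda_nV^{-1}$ with real $V$ and real diagonal $\Lambda_n$. Let $\gamma$ be the smallest squared distance between two different joint eigenvalues, whose multiplicities are arbitrary ($\gamma=\infty$ if there is only one). Then*
$$\alpha(U)\le\frac{2\pi\kappa(V)^2}{\sqrt\gamma}\Big(\sqrt{\mathcal L(U)}+\eta\Big).$$
*(ii) Suppose the $M_n$ commute but are not jointly diagonalizable. Then there is $c_M>0$ such that, for every sufficiently small $\eta>0$, some perturbation of size $\eta$ has a minimizer of (1) with $\alpha(U)\ge c_M\sqrt\eta$.*

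**Theorem 3.** *(i) For every jointly triangularizable $M$ there is a constant $C$ such that*
$$\alpha(U)\le C\Big(\sqrt{\mathcal L(U)}+\eta\Big)^{\theta},\qquad\theta=9^{-d^2}.$$
*(ii) There are absolute constants $c,d_0>0$ with the following property. For every $d\ge d_0$ there is a commuting pair $M=(M_1,M_2)$ with eigenvalues in $\{0,1\}$, and there are jointly triangularizable pairs $\hat M$ with $\eta>0$ arbitrarily small, such that every minimizer of (1) satisfies*
$$\alpha(U)\ge\eta^{\theta'},\qquad\theta'=2^{-cd^2/\log d}.$$

**Remarks on the theorems:** Theorem 3(ii) extends to all $N\ge2$ by appending zero matrices. It also applies beyond the objective (1). Suppose an estimator sees only $\hat M$ and has error at most $C_M\eta^\vartheta$, with $\vartheta>0$, for every triangularizable $M$ and all small $\eta\ge0$. Taking $\eta=0$ shows that it returns an exact triangularizer of any triangularizable input. On the inputs of Theorem 3(ii) it therefore returns a minimizer of (1), which forces $\vartheta\le\theta'$.

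The best worst-case exponent is thus $1$ with a threshold and $2^{-d^{2-o(1)}}$ without one. We have not closed the factor $\log d$ between the two parts of Theorem 3, and part (ii) does not cover $N=1$.

## 5 Guarantees for a direct algorithm

The estimator of Theorem 1 involves many nonconvex problems. The following procedure avoids them. Its inputs are $\hat M$, a threshold $\varepsilon>0$ and a vector $\beta$, which may be drawn at random.

1. Join two eigenvalues of $\hat M_\beta$ if their distance is at most $\varepsilon^{1/(2d)}$. For each connected group $a$, with spectral projector $\hat P_a$, set $\hat\lambda_{an}=\mathrm{Tr}(\hat P_a\hat M_n)/\mathrm{Tr}\,\hat P_a$.
2. Start from $\hat F_0=0$. While $\hat F_{k-1}\ne\mathbb R^d$, let the columns of $\hat B$ be an orthonormal basis of $\hat F_{k-1}^\perp$. Stack the matrices $\hat B^T(\hat M_n-\hat\lambda_{an}I)\hat B$ vertically to form $\hat K_a$. Choose $a$ such that $\hat K_a$ has singular values at most $\sqrt\varepsilon$, and let $S$ be the span of all the corresponding right singular vectors. Put $\hat F_k=\hat F_{k-1}+\hat BS$ and give block $k$ the colour $a$.
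3. Let $\tau$ be the resulting pattern, let $U_1$ be an orthogonal matrix adapted to the chain $(\hat F_k)$, and put $\hat T=U_1^T\hat MU_1$. Return $U=U_1e^Y$, where $Y\in\mathcal X_\tau$ minimizes $\|\Pi_\tau(\hat T+[\hat T,Y])\|$.

**Theorem 4.** *Let $M$ be jointly triangularizable and let $\beta$ be separating. There are $\varepsilon_0,s_0,C>0$, depending only on $M$ and $\beta$, such that the procedure is well defined whenever $\eta\le\varepsilon\le\varepsilon_0$. Its output is $U=U_\circ e^X$, where $X=-X^T$, $U_\circ\in\mathcal U_\tau$ is saturated, $s(U_\circ)\ge s_0$, and (5) and (6) hold.*

**Remarks on the theorem:** The work consists of one spectral decomposition, at most $d^2$ singular value decompositions, one linear least-squares problem and one matrix exponential. The pattern may differ from that of Theorem 1. In both theorems, neither the admissible range of $\varepsilon$ nor the constants are uniform in $M$.

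## 6 Applications to tensor decomposition

Let $\mathbb T$ be a $d\times d\times d$ tensor with slices $m_n$, and assume that $m=\sum_nm_n$ is invertible. Put $M_n=m_nm^{-1}$, and define $\hat M_n$ in the same way from $\mathbb T+\sigma\mathbb E$, where $\|\mathbb E\|\le1$.

If $\mathbb T=\sum_{i=1}^dz_i^{\otimes3}$ with real $z_i$, then $M$ is jointly diagonalizable, and its joint eigenvalues are the normalized components $z_i/\sum_n[z_i]_n$ (Colombo and Vlassis, 2016a, Lemma 3). We can also treat limits of such tensors. An example is $\lim_{t\to0}((u+tv)^{\otimes3}-u^{\otimes3})/t$, in which two components collide.

**Corollary 1.** *Let $\mathbb T$ be a limit of sums of $d$ real cubes, with $m$ invertible. Then $M$ is jointly triangularizable, and its joint eigenvalues $\lambda_i$ are the limits of the normalized components, up to order. Take $U$ from Theorem 1 or Theorem 4 with $\varepsilon=\sqrt\sigma$. For small $\sigma$ and a suitable ordering,*
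$$\Big(\sum_{n,i}\big([U^T\hat M_nU]_{ii}-\lambda_{in}\big)^2\Big)^{1/2}\le\Big(1+\frac{2\|M\|}{s(U_\circ)}\Big)\eta+O(\eta^2)=O(\sigma).$$

## 7 Other lemmas and proofs

Lemmas 2–4 are stated and proved in Section 7.7.

### 7.1 Proof of Lemma 1

(i) Let $c_\circ$ be the number of different joint eigenvalues. An exact pattern needs at least $c_\circ$ colours. This number is attained by taking any exact triangularizer, using blocks of size one, and colouring by joint eigenvalue. Hence $\tau$ has $c_\circ$ colours, and they carry different joint eigenvalues.

Let $F'$ be the right side of (4). It contains $F_k$, it is invariant, and each $M_n$ acts as a scalar on $F'/F_{k-1}$. Suppose $F'\ne F_k$. By Lemma 2(ii), the chain $F_1\subset\dots\subset F_{k-1}\subset F'$ extends to $\mathbb R^d$ in invariant steps of dimension one. Colouring by joint eigenvalue gives an exact pattern with $c_\circ$ colours and lexicographically larger block sizes. This contradicts the choice of $\tau$.

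(ii) Work in the basis $U_\circ$, so that $M_n\in\mathcal P_\tau$. Suppose $\mathcal JX=0$, that is, $D_n=[M_n,X]\in\mathcal P_\tau$ for all $n$. Fix a colour. Let $\mu$ be the total size of its blocks, and let $\xi\in\mathbb R^N$ list the scalars of $D_1,\dots,D_N$ on these blocks.

For separating $\beta$, choose a polynomial $f$ such that the diagonal of $f(M_\beta)$ is $1$ on this colour and $0$ elsewhere. Since $f(M_\beta)$ commutes with $M_\beta$, and both $f(M_\beta)$ and $D_\beta$ are upper triangular,
$$0=\mathrm{Tr}\big(f(M_\beta)[M_\beta,X]\big)=\mu\,\beta^T\xi.$$
Separating vectors are dense, so $\xi=0$. This holds for every colour, and hence $D_nF_k\subseteq F_{k-1}$.

Assume inductively that $XF_{k-1}\subseteq F_{k-1}$. For $v\in F_k$,
$$(M_n-\lambda_n^{(k)}I)Xv=X(M_n-\lambda_n^{(k)}I)v+D_nv\in F_{k-1},$$
so $Xv\in F_k$ by (4). Thus $X$ is block upper triangular. It is also skew-symmetric with zero diagonal blocks, so $X=0$. $\square$

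### 7.2 Proof of Theorem 1

By (3), an exact pattern has $\min\sqrt{\mathcal L_\tau}\le\eta\le\varepsilon$. Any other pattern has $\min\sqrt{\mathcal L_\tau}\ge\rho-\eta>\varepsilon$. The selected $\tau$ is therefore a best exact pattern, and
$$\mathcal L(U)\le\mathcal L_\tau(U)\le\eta^2,\qquad r_\tau(U)\le2\eta.$$
There are finitely many patterns, so we may fix $\tau$. Lemma 1 and the compactness of $\mathcal U_\tau$ give $s\ge s_0>0$ on $\mathcal U_\tau$.

It suffices to prove (5) for $\eta\le\eta_0$, where $\eta_0>0$ depends only on $M$. Indeed, Lemma 2(i) always gives a representation $U=U_\circ e^X$ with $U_\circ\in\mathcal U_\tau$ and $\|X\|$ bounded in terms of $d$. The second term in (5) has norm at most $\eta/s_0$, so enlarging $C$ covers $\eta>\eta_0$.

By compactness, $r_\tau(U)\le2\eta$ forces the distance from $U$ to $\mathcal U_\tau$ to tend to zero with $\eta$, uniformly in the noise. The map $(Y,X)\mapsto e^Ye^X$, with $Y$ block diagonal and skew-symmetric and $X\in\mathcal X_\tau$, is a local diffeomorphism at zero. Moreover $\mathcal U_\tau e^Y=\mathcal U_\tau$. Thus $U=U_\circ e^X$ with $U_\circ\in\mathcal U_\tau$, $X\in\mathcal X_\tau$ and $\|X\|=o(1)$.

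Put $w=\sigma\Pi_\tau(U_\circ^TWU_\circ)$, so that $\|w\|\le\eta$. On $\mathcal X_\tau$ define $R(X)=\Pi_\tau(e^{-X}U_\circ^T\hat MU_\circ e^X)$. Taylor expansion gives, uniformly in $U_\circ$,
$$R(X)=w+\mathcal JX+O(\|X\|^2+\eta\|X\|),\qquad R'(X)=\mathcal J+O(\|X\|+\eta).\tag{8}$$
At the minimizer $\|R(X)\|\le\eta$. Hence $s_0\|X\|\le2\eta+o(\|X\|)$, and $X=O(\eta)$. The stationarity condition $R'(X)^*R(X)=0$ now reads
$$\mathcal J^*(w+\mathcal JX)=O(\eta^2).$$
This is (5). The operator $(\mathcal J^*\mathcal J)^{-1}\mathcal J^*$ has norm $1/s(U_\circ)$, which gives (6). $\square$

### 7.3 Proof of Theorem 2

(i) If there is only one joint eigenvalue, then $\alpha=0$. Otherwise we reduce to diagonal matrices. Conjugation by an invertible upper triangular $R$ preserves upper triangular matrices, so
$$\|\mathrm{low}(RAR^{-1})\|\le\kappa(R)\|\mathrm{low}(A)\|.\tag{9}$$
Take the QR factorization $V^{-1}U=QR$, where $R$ has positive diagonal. Then $Q^T\Lambda Q=R\,U^TMU\,R^{-1}$, and therefore $\zeta=\|\mathrm{low}(Q^T\Lambda Q)\|\le\kappa(V)r(U)$.

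Index the different joint eigenvalues by $a$. Let $I_a$ be the set of positions of $\lambda_a$ in $\Lambda$, and put $p_{aj}=\sum_{i\in I_a}Q_{ij}^2$. The matrices $Q^T\Lambda_nQ$ are symmetric. Summing their squared off-diagonal entries by columns gives
$$2\zeta^2=\frac12\sum_j\sum_{a,b}p_{aj}p_{bj}\|\lambda_a-\lambda_b\|^2\ge\frac\gamma2\Big(d-\sum_{a,j}p_{aj}^2\Big).$$

The array $p$ lies in the polytope of nonnegative arrays with column sums $1$ and row sums $|I_a|$. The vertices of this transportation polytope have entries in $\{0,1\}$. Maximizing $y\mapsto\sum p_{aj}y_{aj}$ over it gives a partition of the columns into sets $J_a$ with $|J_a|=|I_a|$, such that the submatrices $Q_a=Q[I_a,J_a]$ satisfy $\sum_a\|Q_a\|^2\ge\sum_{a,j}p_{aj}^2$.

Form $Q_\circ$ by replacing each $Q_a$ with an orthogonal polar factor and all other entries with zero. It is orthogonal and diagonalizes $\Lambda$. The singular values of $Q_a$ lie in $[0,1]$, so their sum is at least $\|Q_a\|^2$. Hence
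$$\|Q-Q_\circ\|^2\le2d-2\sum_a\|Q_a\|^2\le8\zeta^2/\gamma.$$
By Lemma 2(i), a smooth path $Q(t)$ in $\mathbb O(d)$ of length at most $2\pi\zeta/\sqrt\gamma$ joins $Q$ to an orthogonal diagonalizer of $\Lambda$.

Take the QR factorizations $VQ(t)=U(t)S(t)$, again with positive diagonal. The path $U(t)$ starts at $U$ and ends in $\mathcal U_\circ$. Differentiation gives
$$U^T\dot U=S(Q^T\dot Q)S^{-1}-\dot SS^{-1}.$$
The last term is upper triangular, and both $U^T\dot U$ and $Q^T\dot Q$ are skew-symmetric. So (9) yields $\|\dot U\|\le\kappa(V)\|\dot Q\|$. Thus $\alpha(U)\le2\pi\kappa(V)^2r(U)/\sqrt\gamma$, and (3) completes the proof.

(ii) On some joint generalized eigenspace, the commuting nilpotent maps $M_n-\lambda_nI$ are not all zero. Let $K$ be their common kernel. The induced maps on the quotient by $K$ have a common null vector. So there is a unit vector $v\perp K$ with $(M_n-\lambda_nI)v\in K$ for all $n$, and one of these images is nonzero. Normalize it to get $u$.

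Take an orthonormal basis of $K$ ending with $u$, append $v$, and complete to an exact triangularizer by Lemma 2(ii). Its diagonal block on $(u,v)$ is $\begin{pmatrix}\lambda_n&c_n\\0&\lambda_n\end{pmatrix}$, with some $c_{n_0}\ne0$. Rotate these two columns by a small angle $t>0$ to obtain $U$. Then $r(U)=(\sum_nc_n^2)^{1/2}\sin^2t$, and one diagonal entry of $U^TM_{n_0}U$ equals $\lambda_{n_0}+c_{n_0}\sin t\cos t$.

For an exact triangularizer that entry would be an eigenvalue of $M_{n_0}$. For small $t$ this forces $2\|M_{n_0}\|_2\,\alpha(U)\ge|c_{n_0}|\sin t\cos t$. The perturbation (7) has $\eta=r(U)$ and makes $U$ a minimizer. $\square$

### 7.4 Proof of Theorem 3

(i) We use the following inequality of Kurdyka and Spodzieja (2014), restated as (KS$_2$) by Kurdyka et al. (2014). If $F:\mathbb R^p\to\mathbb R^{p'}$ is a polynomial map of degree $g$ with a real zero, then for some $c_F>0$ and all $x$,
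$$\|F(x)\|\ge c_F\left(\frac{\mathrm{dist}(x,F^{-1}(0))}{1+\|x\|^2}\right)^{g(6g-3)^{p-1}}.$$
Take $F(U)=(U^TU-I,\ \mathrm{low}(U^TMU))$, with $g=2$ and $p=d^2$. Its zero set is $\mathcal U_\circ$, and $\|F\|=r$ on $\mathbb O(d)$. The exponent is $2\cdot9^{d^2-1}\le9^{d^2}$, and distances in $\mathbb O(d)$ are bounded. Lemma 2(i) and (3) give the claim.

(ii) Let $C_0\ge1$ be the constant of Lemma 4, and let $k$ be the largest integer with $4C_0k2^k\le d$. For large $d$ we have $1\le k\le\log_2d$ and $k2^k\ge d/(16C_0)$. Hence $D=2^{k4^k}$ satisfies
$$\log_2D\ge\frac{d^2}{256\,C_0^2\log_2d}.\tag{10}$$
Take $m=m_1+m_2$, $G_1$, $G_2$, $\Xi_t$ and $P_t$ from Lemma 4, and let $S_t=\Gamma(\Xi_t)$.

*The ground truth.* On $\mathbb R^d=(\mathbb R^m)^4\oplus\mathbb R^{d-4m}$, with $y=(y_1,\dots,y_5)$, define
$$M_1y=(0,\ y_1,\ 0,\ G_1y_2+y_3,\ y_5),\qquad M_2y=(0,\ 0,\ y_1,\ y_2+G_2y_3,\ 0).$$
Both matrices are lower triangular with diagonal entries in $\{0,1\}$, so they are jointly triangularizable. Also
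$$M_1M_2y=M_2M_1y=(0,0,0,y_1,0),$$
$$M_1^2y=(0,0,0,G_1y_1,y_5),\qquad M_2^2y=(0,0,0,G_2y_1,0),$$
and $M_1^3$ is the projector onto the fifth summand.

*A matrix with small residual.* Build $U_t$ from orthonormal bases of the following spaces, in order: the copies of $S_t$ in summands $4,3,2,1$; the copies of $S_t^\perp$ in summands $4,3,2,1$; the fifth summand. The only entries of $U_t^TM_nU_t$ below the diagonal come from $(I-P_t)G_nP_t$. Therefore $r(U_t)=O(t^D)$.

*Its distance from $\mathcal U_\circ$.* We show that, for small $t$, every $U_\circ\in\mathcal U_\circ$ satisfies $\delta=\|U_t-U_\circ\|\ge t/2$. We may assume $\delta<1/2$. Let $F$ be the span of the first $4m_1$ columns of $U_\circ$. It is invariant. Every unit vector of $F$ is within $\delta$ of $S_t^4\oplus0$, and conversely. The subspace $M_1^3F\subseteq F$ is orthogonal to $S_t^4\oplus0$, so it is zero. Hence $y_5=0$ on $F$.

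Let $S=\{y_1:y\in F\}$. Every unit vector of $S_t$ is within $\delta$ of $S$, so $\dim S\ge m_1$. Consider the chain
$$F\ \supseteq\ F\cap\{y_1=0\}\ \supseteq\ F\cap\{y_1=y_2=y_3=0\}.$$
The first quotient is isomorphic to $S$. Applying $M_1$ and $M_2$ to $F$ shows that the second quotient contains a copy of $S\oplus S$. Applying $M_1M_2$, $M_1^2$ and $M_2^2$ shows that the last space contains a copy of $S+G_1S+G_2S$. Consequently
$$4m_1\ge3\dim S+\dim(S+G_1S+G_2S).$$
This forces $\dim S=m_1$ and $G_1S+G_2S\subseteq S$.

Every unit vector of $\Gamma(0)$ is within $\delta+O(t)<1$ of $S$, so $\Gamma(0)\cap S^\perp=0$. Since $\dim S=\dim\Gamma(0)$, also $S\cap\Gamma(0)^\perp=0$, which means that $S$ is a graph $\Gamma(\Xi)$. Lemma 4(a) gives $S=\Gamma(0)$. But $S_t$ contains a unit vector at distance $\|\Xi_t\|_2(1+\|\Xi_t\|_2^2)^{-1/2}\ge t/2$ from $\Gamma(0)$. So $\delta\ge t/2$.

*The perturbation.* Let $T_n$ be the upper triangular part of $U_t^TM_nU_t$, including the diagonal. Change the diagonal of $T_1$ by at most $t^D$ in norm so that its entries are distinct. Then $R^{-1}T_1R$ is diagonal for some invertible upper triangular $R$. Change $T_2$ by an upper triangular matrix of norm at most $t^D$ so that $R^{-1}T_2R$ has no zero on its superdiagonal.

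A subspace preserved by $T_1$ is spanned by columns of $R$. If $T_2$ also preserves it and it contains column $j>1$, then it contains column $j-1$. Thus the only common invariant subspaces of $T_1,T_2$ are the initial coordinate subspaces.

Set $\hat M_n=U_tT_nU_t^T$. Then $\eta=O(t^D)$, and $\eta>0$ because $U_t\notin\mathcal U_\circ$. The minimizers of (1) are exactly the matrices obtained from $U_t$ by changing signs of columns. For small $t$ each of them satisfies $\alpha\ge t/2\ge\eta^{2/D}$. Inequality (10) finishes the proof. $\square$

### 7.5 Proof of Theorem 4

*Step 1.* The eigenvalues of $\hat M_\beta$ match those of $M_\beta$ within $O(\eta^{1/d})$ by the Ostrowski–Elsner theorem (Stewart and Sun, 1990). For small $\varepsilon$, the groups therefore correspond to the different joint eigenvalues $\lambda_a$, and each group is closed under complex conjugation. Integrating the resolvent over a fixed circle around $\beta^T\lambda_a$ gives $\hat P_a=P_a+O(\eta)$, where $P_a$ is the spectral projector of $M_\beta$.

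The matrix $P_a$ is a polynomial in $M_\beta$. In any exact triangular basis it is upper triangular, with diagonal entries $1$ at the positions of $\lambda_a$ and $0$ elsewhere. Hence $\mathrm{Tr}(P_aM_n)=\lambda_{an}\mathrm{Tr}\,P_a$, and $\hat\lambda_a=\lambda_a+O(\eta)$.

*Step 2.* Given a sequence of colours, (4) determines a chain of invariant subspaces. Only finitely many strictly increasing chains arise in this way. Assume inductively that the orthogonal projectors onto $\hat F_{k-1}$ and onto the corresponding $F_{k-1}$ differ by $O(\eta)$.

Choose an orthonormal basis $B=\hat B+O(\eta)$ of $F_{k-1}^\perp$, and form $K_a$ from $B$, $M$ and $\lambda_a$. Then $\hat K_a=K_a+O(\eta)$, and $F_{k-1}+B\ker K_a$ is the right side of (4) for $\lambda^{(k)}=\lambda_a$. By Lemma 2(ii), some $K_a$ has a nonzero kernel.

The nonzero singular values of all these matrices $K_a$ have a common positive lower bound, because there are finitely many chains. For small $\varepsilon$, exactly $\dim\ker K_a$ singular values of $\hat K_a$ are therefore at most $\sqrt\varepsilon$, and they are $O(\eta)$. A unit vector $v$ in the corresponding singular subspace has $\|K_av\|=O(\eta)$, so it lies within $O(\eta)$ of $\ker K_a$. This continues the induction.

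*Step 3.* Project the columns in block $k$ of $U_1$ onto $F_k$ and orthonormalize. The result is a saturated element of $\mathcal U_\tau$ within $O(\eta)$ of $U_1$. As in Section 7.2, we may then write $U_1=U_\circ e^{X_1}$, with $U_\circ$ adapted to the same chain, $X_1\in\mathcal X_\tau$ and $X_1=O(\eta)$. The number $s(U_\circ)$ depends only on the chain, so Lemma 1(ii) bounds it below.

By (8), $\Pi_\tau\hat T=w+\mathcal JX_1+O(\eta^2)$. The operator $Y\mapsto\Pi_\tau[\hat T,Y]$ equals $\mathcal J+O(\eta)$. The least-squares solution is therefore
$$Y=-X_1-(\mathcal J^*\mathcal J)^{-1}\mathcal J^*w+O(\eta^2).$$
Since $e^{X_1}e^Y=e^X$ with $X=X_1+Y+O(\eta^2)$ skew-symmetric, (5) and (6) follow. $\square$

### 7.6 Proof of Corollary 1

The approximating tensors eventually have an invertible slice sum, so their tuples are jointly triangularizable. Every subsequence of their triangularizers has a convergent subsequence. Its limit triangularizes $M$, and the diagonals converge along it. This proves the first claim. The map $\mathbb T\mapsto M$ is smooth where $m$ is invertible, so $\eta=O(\sigma)$ and $\eta\le\sqrt\sigma$ for small $\sigma$. Now combine (6) with $\|U^T\hat MU-U_\circ^TMU_\circ\|\le\eta+2\|M\|\|X\|$. $\square$

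### 7.7 Auxiliary lemmas

**Lemma 2.** *(i) Let $\mathcal A\subseteq\mathbb O(d)$ be nonempty, closed and stable under sign changes of columns. If $U\in\mathbb O(d)$ has Frobenius distance $\delta$ from $\mathcal A$, then its geodesic distance from $\mathcal A$ lies between $\delta$ and $\pi\delta/\sqrt2$.*

*(ii) If $F\neq\mathbb R^d$ is invariant, there are $v\notin F$ and a joint eigenvalue $\lambda$ with $(M_n-\lambda_nI)v\in F$ for all $n$. In particular, $F+\mathbb Rv$ is invariant.*

**Proof of Lemma 2.** (i) The lower bound is clear. If $A\in\mathcal A$ and $\det A=\det U$, then $A^TU=e^X$ with rotation angles $\phi\in[-\pi,\pi]$. The inequality $|\phi|\le\frac\pi2|e^{i\phi}-1|$ gives $\|X\|\le\frac\pi2\|U-A\|$. If the determinants differ, then $A^TU$ has the eigenvalue $-1$, so $\|U-A\|^2\ge4$. Changing the sign of one column of $A$ makes the determinants agree. It adds at most $4$ to the squared distance, and so at most doubles it.

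(ii) Take the first column of an exact triangularizer that does not lie in $F$. $\square$

**Lemma 3.** *Let $k\ge1$, $q=2^k$ and $D=2^{kq^2}$. There is a system of six matrix equations in five unknown real matrices with the following properties.*

*(a) Each equation sets a sum of at most five terms to zero. One term in the system is a product of two different unknowns. Every other term has the form $AXB$, with $X$ unknown and $A,B$ constant. All matrices have at most $4kq$ rows and columns.*

*(b) The only solution is zero.*

*(c) For small $t>0$, the unknowns can be given values of norm $O(t)$, with one entry equal to $t$, that leave a residual $O(t^D)$.*

**Proof of Lemma 3.** We first shear matrices by linear equations, and then multiply the sheared matrices. Entries within a block are indexed from $0$. Let $h=2q-1$.

*The shear.* For $X\in\mathbb R^{q\times q}$, let $\Sigma(X)\in\mathbb R^{q\times h}$ have the entry $X_{il}$ at position $(i,i+l)$ and zeros elsewhere. Let $\Phi$ permute the entries of a $q\times h$ matrix by moving position $(i,j)$ to
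$$\big(2i-b(q-1),\ (2j+b)\bmod h\big),$$
where $b$ is the leading digit in the $k$-digit binary expansion of $i$. The first coordinate rotates the digits of $i$, and $h$ is odd, so $\Phi$ is invertible. Separating the cases $b=0$ and $b=1$ shows that $\Phi(Z)=A_0ZB_0+A_1ZB_1$ for constant matrices $A_b,B_b$.

The power $\Phi^k$ moves $(i,j)$ to $(i,(qj+i)\bmod h)$. Let $E\in\mathbb R^{q\times h}$ have ones at the positions $(l,2l)$ and zeros elsewhere. Since $2q\equiv1\pmod h$, we obtain $\Sigma(X)=\Phi^k(XE)$.

*The linear equations.* Take unknowns $\mathbf X$ and $\mathbf Y$ with $k\times k$ blocks, of sizes $q\times q$ and $q\times h$ respectively. Impose on each an equation of the form $\Delta\mathbf X=\mathbf X\Delta'$, where $\Delta,\Delta'$ are block diagonal of the appropriate sizes with $p$th block $pI$. These equations say that $\mathbf X=\mathrm{diag}(X_1,\dots,X_k)$ and $\mathbf Y=\mathrm{diag}(Y_1,\dots,Y_k)$.

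A third unknown $\mathbf Z$ has $q\times h$ blocks $Z_{pu}$, for $1\le p\le k$ and $1\le u<2k$. With $Z_{p0}=Z_{p,2k}=0$, impose
$$Z_{pu}-\Phi(Z_{p,u-1})=\delta_{u,p}\,X_pE-\delta_{u,p+k}\,Y_p,\qquad1\le p\le k,\quad1\le u\le2k.\tag{11}$$
For block diagonal $\mathbf X,\mathbf Y$, this is a single matrix equation with five terms:
$$\mathbf Z[I\ \ 0]-\sum_{b=0}^1(I_k\otimes A_b)\,\mathbf Z\,([0\ \ I_{2k-1}]\otimes B_b)=\mathbf X[I_k\otimes E\ \ \ 0]-\mathbf Y[0\ \ I].$$
Solving (11) for increasing $u$ determines $\mathbf Z$ linearly. The last condition reads $\Phi^{k-p}(\Sigma(X_p)-Y_p)=0$. So (11) is solvable exactly when $Y_p=\Sigma(X_p)$ for all $p$.

Introduce $\mathbf Y',\mathbf Z'$ by imposing the same two equations on $(\mathbf X^T,\mathbf Y'^T,\mathbf Z'^T)$ and transposing them. Their terms again have the form in (a), and they force $\mathbf Y'$ to be block diagonal with blocks $\Sigma(X_p^T)^T$. We now have five equations. Their solutions are parametrized linearly by $X_1,\dots,X_k$.

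*The quadratic equation.* Let $K=kq^2$, and number the entries of these blocks by
$$x_\nu=[X_p]_{il},\qquad\nu=(p-1)q^2+ql+q-i\in\{1,\dots,K\}.$$
Put $x_{K+1}=0$. Let $\mathbf X^+$ be the block diagonal matrix obtained by replacing each $x_\nu$ with $x_{\nu+1}$. The successor of the position $(p,i,l)$ is

- $(p,i-1,l)$ if $i>0$;
- $(p,q-1,l+1)$ if $i=0$ and $l<q-1$;
- $(p+1,q-1,0)$ if $i=0$, $l=q-1$ and $p<k$.

Each case selects and moves rows and columns separately. Hence $\mathbf X^+$ is a sum of three terms $A\mathbf XB$. The sixth equation is $\mathbf Y\mathbf Y'-\mathbf X^+=0$, and (a) holds.

Entry $(i,l)$ of block $p$ of $\mathbf Y\mathbf Y'$ equals $\sum_g[X_p]_{i,l+g}[X_p]_{i+g,l}$, summed over the $g$ that keep both indices in range. The system therefore reduces to
$$x_{\nu+1}=x_\nu^2+\sum_{g\ne0}x_{\nu+qg}\,x_{\nu-g},\qquad\nu=1,\dots,K,\tag{12}$$
with the same restriction on $g$. The sum has fewer than $q$ terms. Each term contains a factor with index greater than $\nu$: the first if $g>0$, the second if $g<0$.

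If $x_j=0$ for all $j>\nu$, equation $\nu$ gives $x_\nu^2=0$. Downward induction proves (b).

For (c), set $x_1=t$. At the origin, the Jacobian of the first $K-1$ equations is the identity in $(x_2,\dots,x_K)$ and zero in $x_1$. The implicit function theorem solves them with $x_2,\dots,x_K=O(t^2)$. Let $\mu_\nu=\max_{j\ge\nu}|x_j|$, so that $\mu_1=t$ for small $t$. Equations $\nu,\dots,K-1$ give
$$\mu_{\nu+1}\le\mu_\nu^2+qt\,\mu_{\nu+1}.$$
For $qt\le1/2$ this implies $2\mu_{\nu+1}\le(2\mu_\nu)^2$, and hence $2\mu_K\le(2t)^{2^{K-1}}$. The only residual is that of equation $K$, namely $x_K^2=O(t^D)$. $\square$

For $\Xi\in\mathbb R^{m_2\times m_1}$, write $\Gamma(\Xi)=\{(z,\Xi z):z\in\mathbb R^{m_1}\}$ for its graph.

**Lemma 4.** *There is an absolute constant $C_0\ge1$ with the following property. For every $k\ge1$, with $D=2^{k4^k}$, there are $m=m_1+m_2\le C_0k2^k$ and $G_1,G_2\in\mathbb R^{m\times m}$ such that:*

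*(a) $\Gamma(\Xi)$ is preserved by both $G_1$ and $G_2$ only if $\Xi=0$.*

*(b) For small $t>0$ there is $\Xi_t$ with $t\le\|\Xi_t\|_2=O(t)$ such that the orthogonal projector $P_t$ onto $\Gamma(\Xi_t)$ satisfies $\|(I-P_t)G_nP_t\|=O(t^D)$ for $n=1,2$.*

**Proof of Lemma 4.** We add unknowns to the system of Lemma 3 until every equation has the form
$$A_{wv}X_v=X_w(B_{wv}+C_{wv}X_v),\tag{13}$$
where $X_1,X_2,\dots$ now list all the unknowns and each ordered pair $(w,v)$ is used at most once. Both $X_w=AX_v$ and $X_v=X_wB$ have this form. There are three substitutions, each using fresh unknowns.

- For each term $AXB$, introduce $H=AX$ and $R=HB$.
- For the term $\mathbf Y\mathbf Y'$, introduce $H$ and $R$ by $\mathbf Y'=[I\ \ 0]H$, $\ [0\ \ I]H=\mathbf Y[I\ \ 0]H$ and $R=[0\ \ I]H$. These force $R=\mathbf Y\mathbf Y'$.
- Each original equation now reads $R_1+\dots+R_j=0$. Introduce $H=[R_1\ \cdots\ R_j]$ by the equations $R_i=HB_i$, where $B_i$ selects a block column. Replace the original equation by $0=H[\sum_iB_i\ \ \ 0]$, with zero columns added to make the last factor square. This uses the pair $(H,H)$.

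No pair is used twice. The number of unknowns is bounded by an absolute constant, and each has at most $20k2^k$ rows and columns. The new unknowns are determined by the old ones as polynomials without constant term. So properties (b) and (c) of Lemma 3 persist.

Set the coefficients in (13) to zero for unused pairs, and assemble the block matrices $A=(A_{wv})$, $B=(B_{wv})$ and $C=(C_{wv})$. Let $m_1$ and $m_2$ be the total numbers of columns and rows of the unknowns. Define
$$G_1=\begin{pmatrix}\Delta_1&0\\0&\Delta_2\end{pmatrix},\qquad G_2=\begin{pmatrix}B&C\\0&A\end{pmatrix},$$
where $\Delta_1$ and $\Delta_2$ are block diagonal with $v$th block $vI$, sized by the columns and rows of $X_v$ respectively.

The matrix $G_1$ preserves $\Gamma(\Xi)$ exactly when $\Delta_2\Xi=\Xi\Delta_1$, that is, when $\Xi=\mathrm{diag}(X_1,X_2,\dots)$. The vector $G_2(z,\Xi z)$ differs from an element of $\Gamma(\Xi)$ by
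$$\big(0,\ (A\Xi-\Xi(B+C\Xi))z\big).$$
For block diagonal $\Xi$, the blocks of $A\Xi-\Xi(B+C\Xi)$ are the residuals of (13). Thus (a) and (b) follow from parts (b) and (c) of Lemma 3. $\square$

## References

Bakushinskii, A. B. (1984). Remarks on choosing a regularization parameter using the quasi-optimality and ratio criterion. *USSR Comput. Math. Math. Phys.* 24.

Cai, Y. and Li, R.-C. (2017). Perturbation analysis for matrix joint block diagonalization. arXiv:1703.00591.

Cardoso, J.-F. (1994). Perturbation of joint diagonalizers. Technical report, Télécom Paris.

Colombo, N. and Vlassis, N. (2016a). Approximate joint matrix triangularization. arXiv:1607.00514.

Colombo, N. and Vlassis, N. (2016b). A posteriori error bounds for joint matrix decomposition problems. *NIPS 29*.

Corless, R. M., Gianni, P. M. and Trager, B. M. (1997). A reordered Schur factorization method for zero-dimensional polynomial systems with multiple roots. *ISSAC*.

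Evert, E. and De Lathauwer, L. (2021). Guarantees for existence of a best canonical polyadic approximation of a noisy low-rank tensor. arXiv:2112.08283.

Gelfand, I. M. and Ponomarev, V. A. (1969). Remarks on the classification of a pair of commuting linear transformations in a finite-dimensional space. *Funct. Anal. Appl.* 3.

Gohberg, I., Lancaster, P. and Rodman, L. (1986). *Invariant Subspaces of Matrices with Applications*. Wiley.

He, H. and Kressner, D. (2022). Randomized joint diagonalization of symmetric matrices. arXiv:2212.07248.

He, H., Kressner, D. and Plestenjak, B. (2024). Randomized methods for computing joint eigenvalues, with applications to multiparameter eigenvalue problems and root finding. arXiv:2409.00500.

Kågström, B. and Ruhe, A. (1980). An algorithm for numerical computation of the Jordan normal form of a complex matrix. *ACM Trans. Math. Software* 6.

Kahan, W. (1972). Conserving confluence curbs ill-condition. Technical report, University of California, Berkeley.

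Kollár, J. (1999). An effective Łojasiewicz inequality for real polynomials. *Period. Math. Hungar.* 38.

Konstantinov, M. M., Petkov, P. H. and Christov, N. D. (1994). Nonlocal perturbation analysis of the Schur system of a matrix. *SIAM J. Matrix Anal. Appl.* 15.

Košir, T. and Plestenjak, B. (2002). On stability of invariant subspaces of commuting matrices. *Linear Algebra Appl.* 342.

Kublanovskaya, V. N. (1966). On a method of solving the complete eigenvalue problem for a degenerate matrix. *USSR Comput. Math. Math. Phys.* 6.

Kurdyka, K. and Spodzieja, S. (2014). Separation of real algebraic sets and the Łojasiewicz exponent. *Proc. Amer. Math. Soc.* 142, 3089–3102.

Kurdyka, K., Spodzieja, S. and Szlachcińska, A. (2014). Metric properties of semialgebraic mappings. arXiv:1412.5088.

Malvetti, E. (2023). Computing common eigenvectors and simultaneous triangulation. arXiv:2309.14344.

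Minenkova, A., Nitch-Griffin, E. and Olshevsky, V. (2021). Gohberg–Kaashoek numbers and forward stability of the Schur canonical form. arXiv:2110.15334.

Reineke, M. (2013). Every projective variety is a quiver Grassmannian. *Algebr. Represent. Theory* 16.

Stewart, G. W. and Sun, J.-G. (1990). *Matrix Perturbation Theory*. Academic Press.

Strassen, V. (1987). Relative bilinear complexity and matrix multiplication. *J. Reine Angew. Math.* 375/376.

Zeng, Z. and Li, T.-Y. (2021). A numerical method for computing the Jordan canonical form. arXiv:2103.02086.
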